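# A Short Convergence Rate Analysis for LogitBoost, MART and GBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhang and Zhou (2014) showed that, under weak learnability, tree boosting with logistic loss converges at rate $O(1/T)$ with gradient leaf values and at a linear rate with Newton leaf values, and that LogitBoost has a better guarantee than MART. We give a simpler proof. The training set is replaced by a single instance that carries its total loss, and one inequality for the margin of this instance yields all three rates. The proof uses two scalar lemmas and one application of the Cauchy–Schwarz inequality. It covers the original range of shrinkage factors, recovers the original constants, and treats probability clipping exactly.

## 1. Introduction

LogitBoost (Friedman et al., 2000) and MART (Friedman, 2001) minimize the logistic loss by adding one regression tree at a time. The Hessian may enter the choice of the tree, the choice of its leaf values, or neither. To explain what it contributes, Sun et al. (2014) compared the three algorithms of Table 1. Their main result has three parts: 1) the training loss of GBoost is $O(1/T)$ after $T$ iterations; 2) the losses of MART and LogitBoost converge linearly; 3) the linear rate guaranteed for LogitBoost is the better of the two.

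*Table 1.* The algorithms and the rates proved below on $N$ instances. The constant $b>0$, given in Theorem 2, does not depend on $N$. The constants hidden by $O(\cdot)$ do.

| | Tree chosen by | Leaf values | Training loss |
|---|---|---|---|
| GBoost | gradient gain | gradient | $O(1/T)$ |
| MART | gradient gain | Newton | $O(e^{-bT/N})$ |
| LogitBoost | Newton gain | Newton | $O(e^{-bT})$ |

Their analysis first treats one training instance and then repeats the argument in matrix form. An iteration lowers the loss by a multiple of the gain of the tree. The gain is compared with a quadratic form in the gradient, the quadratic form is compared with the loss, and a recurrence is solved. Each step is done once for gradient descent and once for Newton descent. This takes ten auxiliary results, eight of which are proved in a supplement.

We show that the general case can be *reduced* to one instance. Let $M$ be the margin at which a single instance would incur the loss of the whole training set. Every iteration raises $M$ by at least a constant times

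$$\frac{\text{gain of the tree}}{\text{total weight of the instances}},$$

and the ordinary weak learnability assumption bounds this ratio directly. The quadratic forms never appear. We therefore need neither the two weak learnability lemmas of Sun et al. (their Lemmas 7 and 8) nor their two comparison theorems (Theorems 3 and 4), and their recurrences become telescoping sums.

### 1.1. Related Work

**Convergence rates.** Telgarsky (2012) proved a linear rate under weak learnability for logistic boosting with a line search. Like him, we measure the gradient in the $\ell_1$ norm. Zozoulenko et al. (2026a) gave a concise Hilbert space analysis of Newton boosting. It assumes strong convexity, which the logistic loss lacks, and it takes the angle between the tree and the Newton direction as a parameter. Zozoulenko et al. (2026b) analyze a different, adaptively damped step under a self-concordance condition that also excludes the unregularized logistic loss.

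**Smoothed margins and capped weights.** Our tools have precedents. The quantity $M$ is a smoothed margin, used by Rudin et al. (2007) for the exponential loss and by Lyu & Li (2020) and Ji & Telgarsky (2021) for the logistic loss. The subadditivity argument in Lemma 3 appears, without clipping, in the proof of Lemma 5.4 of Ji & Telgarsky. Capped weights and the associated potential with a linear tail go back to MadaBoost (Domingo & Watanabe, 2000; see also Kalai & Kanade, 2009). Our contribution is to use these ideas to shorten the analysis of Newton boosting.

The closest work is that of Sun et al. (2014). We keep their descent inequality, and our Lemma 1(a) is an integrated form of their bounds on the Hessian. Apart from the shorter route from gain to rate, there are two differences. 1) Their Taylor expansions require the true gradient, whereas the algorithm uses the clipped one. We account for the difference. 2) Their Lemma 8 provides some tree with a large Newton gain. We bound the Newton gain of the tree that MART actually selects.

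Section 2 describes the algorithms, Section 3 treats one instance, and Section 4 proves the rates.

## 2. Review of the Three Algorithms

**The loss.** The training set is $\{(\boldsymbol x_i,y_i)\}_{i=1}^N$ with $y_i\in\{\pm1\}$. A predictor $F$ has margins $m_i=2y_iF(\boldsymbol x_i)$ and training loss

$$L=\sum_{i=1}^N\ell(m_i),\qquad \ell(m)=\log(1+e^{-m}).$$

The probability it assigns to the wrong label is $q(m)=1/(1+e^m)=-\ell'(m)$.

**The weights.** Fix $0<\rho\le\frac12$. Sun et al. clip (in their term, "clap") the probability of the correct label from below at $\rho$. Equivalently, instance $i$ receives the weight

$$w_i=w(m_i),\qquad w(m)=\min\{q(m),\,1-\rho\}.$$

We call the instance *clipped* if $w_i<q(m_i)$, and we write $W=\sum_iw_i$. The gradient and Hessian used by the algorithms are $g_i=-2y_iw_i$ and $h_i=4w_i(1-w_i)$.

**The iteration.** Starting from $F=0$, each iteration adds $\nu$ times a regression tree to $F$, where $\nu\in(0,1]$ is the shrinkage factor. A subscript $T$ denotes a value after $T$ iterations, and a superscript $+$ denotes the value after the current iteration.

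### 2.1. Trees and Leaf Values

Gradient descent and Newton descent differ only in the curvature $c_i$ assigned to an instance:

$$c_i=\tfrac14\quad\text{(gradient)},\qquad c_i=w_i(1-w_i)\quad\text{(Newton)}.$$

A tree partitions the instances into nonempty leaves $I$. Put $a_I=\sum_{i\in I}y_iw_i$ and $c_I=\sum_{i\in I}c_i$. The value fitted on leaf $I$ is $a_I/(2c_I)$. This equals $-\sum_Ig_i/|I|$ in the gradient case and $-\sum_Ig_i/\sum_Ih_i$ in the Newton case. The change of the margins and the gain of the tree are

$$d_i=m_i^+-m_i=\nu y_i\frac{a_I}{c_I}\quad(i\in I),\qquad\qquad G=\sum_I\frac{a_I^2}{c_I}.\tag{1}$$

We write $G_{\rm g}$ and $G_{\rm n}$ for the gradient and Newton gains. These leaf values and gains are (11), (12), (15) and (16) of Sun et al.

Each algorithm selects, from a fixed family of $J$-leaf trees, a tree that maximizes the gain named in Table 1. Other rules, such as greedy top-down growth, are covered in Section 4.3.

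### 2.2. The Effect of Clipping

The clipped weights are the exact negative derivatives of a slightly modified loss:

$$\phi(m)=\int_m^\infty w(u)\,du,\qquad \Phi=\sum_{i=1}^N\phi(m_i).$$

The function $\phi$ is a convex, decreasing bijection from $\mathbb R$ onto $(0,\infty)$. It equals $\ell$ on $[m_\rho,\infty)$, where $m_\rho\le0$ is defined by $q(m_\rho)=1-\rho$. Since $q/2\le w\le q$, we have everywhere

$$\ell/2\le\phi\le\ell.\tag{2}$$

## 3. The One-Instance Case

For $N=1$, the update (1) becomes

$$m^+=m+4\nu\,w(m)\quad\text{(gradient)},\qquad m^+=m+\frac{\nu}{1-w(m)}\ge m+\nu\quad\text{(Newton)}.$$

Newton descent makes $m$ grow linearly in $T$. Gradient descent only makes $e^m$ grow linearly, because $w(m)$ is about $e^{-m}$. As $\ell(m)\le e^{-m}$, this explains the two kinds of rate. To carry the picture over to $N$ instances we need two facts about the weight.

**Lemma 1** (Weight of One Instance)**.**

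*(a) For all real $m$ and $u$,*
$$|w(m+u)-w(m)|\le\min\Big\{\tfrac14|u|,\ \ w(m)\big(1-w(m)\big)\big(e^{|u|}-1\big)\Big\}.$$
*The same holds with $q$ in place of $w$.*

*(b) $w(m)=\sigma(\phi(m))$, where $\sigma(x)=\min\{1-e^{-x},\,1-\rho\}$.*

*Proof.* (a) For $q$, the first bound holds because $|q'|=q(1-q)\le\frac14$. For the second, let $s\le t$. Then

$$q(s)-q(t)=(e^{t-s}-1)\,q(t)\big(1-q(s)\big).$$

Since $q$ decreases, $q(t)(1-q(s))$ is at most the value of $q(1-q)$ at either $s$ or $t$. Both bounds pass to $w(m)=q(\max\{m,m_\rho\})$, because $m\mapsto\max\{m,m_\rho\}$ does not increase distances.

(b) For $m\ge m_\rho$ this is the identity $q=1-e^{-\ell}$. For $m<m_\rho$ we have $\phi(m)>\phi(m_\rho)=\log(1/\rho)$, so both sides equal $1-\rho$. ∎

## 4. The General Case

**Definition 1** (Weak Learnability)**.** The training set is weakly learnable with edge $\delta>0$ if, for every probability distribution on the instances, some tree of the family with leaf outputs $\pm1$ has error at most $\frac12-\delta$.

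Sun et al. require this error bound within every leaf. Averaging over the leaves shows that their assumption implies ours.

As in their paper, put $\mu=1$ for gradient leaf values and $\mu=e^{\nu/\rho}$ for Newton leaf values. We assume throughout their condition on the shrinkage factor:

$$\kappa:=\nu\big(1-\tfrac12\nu\mu\big)>0.$$

**Theorem 2** (Convergence Rates)**.** *Assume weak learnability with edge $\delta$, and let $b=4\kappa\delta^2$. Then*

$$\begin{aligned}
\text{GBoost:}&\qquad L_T\le\frac{2N}{bT-N^2}\quad\text{for }T>N^2/b,\\
\text{MART:}&\qquad L_T\le 2e^{2N-bT/N},\\
\text{LogitBoost:}&\qquad L_T\le 2e^{2N-bT}.
\end{aligned}$$

Define the *smoothed margin* $M$ by $\phi(M)=\Phi$. By (2), we have $N\log2=\phi(M_0)\ge\ell(M_0)/2\ge-M_0/2$ and $L\le2\phi(M)\le2\ell(M)$. Hence

$$M_0\ge-2N,\qquad L\le2e^{-M}.\tag{3}$$

It remains to find how fast $M$ grows.

**Lemma 3** (Reduction to One Instance)**.** *We have $w(M)\le W$. For any tree, if $G$ is its gain under the curvatures used for its leaf values, then*

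$$M^+-M\ge\kappa\,G/W.$$

*Proof.* The function $\sigma$ is concave and vanishes at $0$, so it is subadditive on $[0,\infty)$. By Lemma 1(b),

$$w(M)=\sigma\Big(\sum_i\phi(m_i)\Big)\le\sum_i\sigma(\phi(m_i))=W.$$

Next, Lemma 1(a) gives $|w(m_i+u)-w_i|\le\mu c_i|u|$ whenever $|u|\le|d_i|$. For gradient leaves this is its first bound. For Newton leaves, $c_i\ge\rho w_i$ gives $|d_i|\le\nu/\rho$, so $e^{|u|}-1\le|u|e^{|u|}\le\mu|u|$ and the second bound applies. Integrating $\phi'=-w$, we obtain

$$\Phi-\Phi^+\ \ge\ \sum_iw_id_i-\frac\mu2\sum_ic_id_i^2\ =\ \nu G-\frac\mu2\nu^2G\ =\ \kappa G,\tag{4}$$

where the sums are evaluated leaf by leaf from (1).

Finally, convexity gives $\Phi-\Phi^+=\phi(M)-\phi(M^+)\le w(M)(M^+-M)$. Therefore $M^+-M\ge\kappa G/w(M)\ge\kappa G/W$. ∎

To bound the gain, apply Definition 1 to the distribution $w_i/W$. It provides a tree $f$ with outputs $\pm1$ whose leaves satisfy $\sum_I|a_I|\ge\sum_iw_iy_if(\boldsymbol x_i)\ge2\delta W$. By the Cauchy–Schwarz inequality, for either choice of curvatures,

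$$\max_{\text{trees}}G\ \ge\ \frac{\big(\sum_I|a_I|\big)^2}{\sum_Ic_I}\ \ge\ \frac{4\delta^2W^2}{\sum_ic_i}.\tag{5}$$

Theorem 2 now follows by inserting the curvatures.

### 4.1. Gradient Descent

Here $\sum_ic_i=N/4$. By (5), the tree that maximizes the gradient gain satisfies

$$G_{\rm g}\ge16\delta^2W^2/N.\tag{6}$$

Lemma 3 and the inequality $w\ge q/2$ give

$$M^+-M\ \ge\ \frac{4b}{N}\,W\ \ge\ \frac{4b}{N}\,w(M)\ \ge\ \frac{2b}{N(1+e^M)}.$$

The function $M+e^M$ is convex with derivative $1+e^M$, so it grows by at least $2b/N$ in each iteration. Thus

$$2e^{M_T}\ge M_T+e^{M_T}\ge 2bT/N-2N,$$

and (3) gives the bound for GBoost.

### 4.2. Newton Descent

**LogitBoost.** Here $\sum_ic_i\le W$, so (5) gives $G_{\rm n}\ge4\delta^2W$. By Lemma 3,

$$M^+\ge M+b.$$

**MART.** The selected tree satisfies (6). Each Newton curvature is at most $W$, which is $4W$ times the gradient curvature. The same tree therefore has $G_{\rm n}\ge G_{\rm g}/(4W)\ge4\delta^2W/N$. By Lemma 3,

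$$M^+\ge M+b/N.$$

Summing over the iterations and applying (3) completes the proof of Theorem 2. ∎

*Remark 1 (LogitBoost versus MART).* The exponent guaranteed for LogitBoost is $N$ times the one guaranteed for MART. Moreover, from any common state LogitBoost maximizes the progress $\kappa G_{\rm n}/W$ promised by Lemma 3, while MART maximizes a different quantity. As in Sun et al., this compares guarantees. It does not assert that one loss lies below the other on every dataset.

*Remark 2 (GBoost is no faster than $1/T$).* Since $w\le q\le\min\{1,\ell\}$, gradient leaves have $|d_i|\le4\nu\min\{1,L\}$. Since $|\ell'|\le\ell$, it follows that

$$1/L^+\le e^{4\nu\min\{1,L\}}/L\le1/L+e^{4\nu}-1.$$

Hence $L_T=\Omega(1/T)$ on every dataset.

*Remark 3 (Contraction from the first iteration).* The factor $e^{2N}$ can be traded against the exponent. By (4), $\Phi\le N\log2$ throughout. As $\sigma$ is concave and $\sigma(N\log2)\ge\frac12$, we get $W\ge\sigma(\Phi)\ge\Phi/(2N)$. Then (4) and (2) give $L_T\le2L_0(1-\frac b{2N})^T$ for LogitBoost, and the same bound with $b/N$ in place of $b$ for MART.

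### 4.3. The Constants $\gamma$ and $\gamma_*$

Sun et al. express their bounds through constants $\gamma,\gamma_*>0$ for which the trees satisfy

$$G_{\rm g}\ge\gamma^2\sum_ig_i^2\quad\text{(gradient leaves)},\qquad G_{\rm n}\ge\gamma_*^2\sum_i\frac{g_i^2}{h_i}\quad\text{(Newton leaves)}.\tag{7}$$

Theorem 2 did not need this formulation, but it is easily recovered. Since $g_i^2=4w_i^2$ and $g_i^2/h_i=w_i/(1-w_i)$,

$$\frac{4W^2}{N}\le\sum_ig_i^2\le4W^2,\qquad W\le\sum_i\frac{g_i^2}{h_i}\le\frac W\rho.\tag{8}$$

Under weak learnability, the gain bounds above and the upper bounds in (8) give (7) with $\gamma^2=4\delta^2/N$ for GBoost, $\gamma_*^2=4\rho\delta^2/N$ for MART, and $\gamma_*^2=4\rho\delta^2$ for LogitBoost. In the other direction, (7) alone implies the rates.

**Corollary 4** (Arbitrary Tree Growth)**.** *Let the trees be grown by any rule that satisfies (7) at every iteration.*

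*(a) With gradient leaves, the GBoost bound of Theorem 2 holds with $b=\kappa\gamma^2$. With Newton leaves, the LogitBoost bound holds with $b=\kappa\gamma_*^2$.*

*(b) All but finitely many iterations start with no clipped instance. At every such iteration we have, respectively,*

$$\frac{L^+}N\le\frac LN-\kappa\gamma^2\alpha^2\Big(\frac LN\Big)^2,\qquad\qquad L^+\le(1-\kappa\gamma_*^2)L,\tag{9}$$

*where $\alpha=2(1-\rho)/\log(1/\rho)$.*

*Proof.* (a) The GBoost and LogitBoost arguments used only $\kappa G_{\rm g}\ge4bW^2/N$ and $\kappa G_{\rm n}\ge bW$. These follow from (7) and the lower bounds in (8).

(b) We have $m_i\ge M\to\infty$, so clipping eventually stops. If no instance is clipped, then $w_i=q(m_i)$. The derivation of (4) then applies with $q,\ell$ in place of $w,\phi$ and gives $L-L^+\ge\kappa G$.

For Newton leaves, combine this with (7) and $g_i^2/h_i=e^{-m_i}\ge\ell(m_i)$. For gradient leaves, $\sigma$ lies above its chord on $[0,\log(1/\rho)]$, so $2w_i=2\sigma(\ell(m_i))\ge\alpha\ell(m_i)$. By (8), $\sum_ig_i^2\ge\alpha^2L^2/N$, and (7) finishes the proof. ∎

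The inequalities (9) are the recurrences (35) and (45) of Sun et al., with the same constants and the largest $\alpha$ for which their Theorem 3 holds. In particular, $L_T=O\big((1-\kappa\gamma_*^2)^T\big)$ for Newton leaves. If clipping is implemented by overwriting $m_i$ with $\max\{m_i,m_\rho\}$, which can only lower $L$, then every iteration starts unclipped and (9) holds throughout.

*Remark 4 (The restriction in (b) is needed).* Without overwriting, (7) does not imply the Newton recurrence at clipped iterations. Take $N-1$ positive instances and one negative instance. Use one-leaf trees while the positive instances have total weight at least $2$, and separate the two classes afterwards.

In the first phase $a_I\ge W/3$. Hence $G_{\rm n}\ge W/9$, and the phase ends because the positive margins grow by at least $\nu/3$ per iteration. In the second phase $G_{\rm n}=\sum_ig_i^2/h_i$. By (8), condition (7) holds throughout with $\gamma_*^2=\rho/9$.

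At the switch, the negative instance has loss greater than $\log\frac{N-1}2$, while convexity gives $L-L^+\le\sum_iq(m_i)|d_i|\le3\nu/\rho$. So $L^+\le(1-\kappa\gamma_*^2)L$ fails for large $N$. Theorem 2 and Corollary 4(a) are unaffected, since Lemma 3 holds at every iteration.
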